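# When Can Relatedness Be Estimated via Data Compression?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the concept classes for which hypotheses learned independently on related tasks can be made to compress together. Suppose that the tasks share a target but have arbitrary input distributions. A learner can guarantee a large cluster of accurate hypotheses, described in a bounded number of bits per task, if and only if the class is computed by a bounded number of equality tests. The result covers infinite domains, arbitrary compressors and randomized learners. We also prove two quantitative bounds, under which perfectly related tasks cost a constant fraction of what unrelated tasks cost.

## 1. Introduction

One way to decide whether $n$ learning tasks belong together is to solve each separately and compare the solutions. Juba (2006), responding to a question of Baxter (2000), proposed making the comparison with a data compressor. His sample bound per task scales as $K(\vec h)/n$, where $K(\vec h)$ is the joint description length of the independently obtained hypotheses, and it extends to clusters containing a constant fraction of the tasks. Compression is therefore sufficient evidence of relatedness. He left open whether it is necessary, and what happens for infinite sample spaces and randomized learners.

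To see the difficulty, let all the tasks have the same target $f$, so that a joint learner needs only $K(f)$ bits in total. Consider two classes on pairs of integers. In the first, $f(x,y)=1$ when $x=a$ or $y=c$. A learner whose positive examples all lie at one point can guess which coordinate is responsible. At least half of the learners guess correctly on average, and these produce only two distinct hypotheses. In the second class, $f(x,y)=1$ when $y=ax+c$. Here there seems to be no such guess, and each hypothesis records the point that its learner happened to see. Both classes have small VC and Littlestone dimensions, so neither dimension explains the difference.

Later work on multitask compression has strengthened the sufficient condition; for example, Zakerinia et al. (2025) obtain non-vacuous bounds for jointly trained networks. The closest results on the converse concern stability. If all tasks have the same *distribution*, then a constant fraction of the runs can be made to return one accurate hypothesis exactly when the Littlestone dimension is finite (Alon et al., 2019b; Bun et al., 2020; see also Chase et al., 2023). If the tasks are arbitrary, then description length is governed by the representation dimension (Beimel et al., 2019).

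Building on Bassily et al. (2018) and Livni and Moran (2020), Moran et al. (2023) organize such results into two families, according to whether the code or prior may depend on the whole distribution or on none of it. Multitask learning falls between the two, since a joint code can amortize only what the tasks share. We know of no earlier characterization in this case.

We show that its dividing line comes from communication complexity. Call a class an *equality class* if $f(x)$ is determined by boundedly many equality tests between keys of $f$ and keys of $x$. For these classes, every short joint description of near-optimal concepts can be recovered from independently computed shortlists, at a constant cost per task and with arbitrary label noise.

Our main result, Theorem 4, is the converse. For every other class, no learner can guarantee even a small constant fraction of better-than-chance hypotheses at a constant cost, although the targets are identical. This remains true when the learners share their coins with each other and with the compressor, provided that their hypothesis space has finite VC dimension.

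We then measure the failure. Theorem 5 shows that for lines, the cost per task is a constant fraction of the description length of the target. Theorem 6 allows arbitrary hypotheses and shows that, for every class, a common perfect hypothesis lowers the worst-case cost by at most a constant factor.

## 2. Preliminaries

We write $\lg$ for $\log_2$, $K$ for prefix complexity and $[\cdot]$ for the indicator of a statement. Information is measured in bits. A *semimeasure* $\mu$ on a countable set is a measure of total mass $|\mu|\le1$. The *overlap* of $\mu$ and $\nu$ is $|\mu\wedge\nu|$, where $\wedge$ is the pointwise minimum.

### 2.1. Independent Learning

Fix a countable domain $X$, an enumeration of it, and a countable class $\mathcal F$ of functions $X\to\{0,1\}$. A *task* is a distribution $P$ on $X\times\{0,1\}$, and $\mathrm{er}_P(h)$ is the probability that $h(x)\ne y$. The task has *target* $f$ if $\mathrm{er}_P(f)=0$. It is *realizable* if it has a target in $\mathcal F$.

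A *learner* maps a fixed number $m$ of examples and a string of coins to a member of a countable hypothesis space $\mathcal H$, which may differ from $\mathcal F$. We write $A_P$ for the distribution of its output on $P$. Given $n$ tasks, we run it on an independent sample from each and obtain $h_1,\dots,h_n$.

A *decoder* is an arbitrary map from binary strings to pairs $(I,(g_i)_{i\in I})$, where $I\subseteq\{1,\dots,n\}$ and $g_i\in\mathcal H$. The coins are *private* if they are independent across tasks and hidden from the decoder. They are *public* if the decoder may depend on them. Public coins may also be correlated across tasks, for instance identical. In both cases they are independent of the tasks and the samples.

**Definition 1 (Compression test).** *A learner* passes the compression test *for $\mathcal F$ if there are constants $c,\rho>0$ with the following property. For every $f\in\mathcal F$ there are an $n\ge1$ and a decoder such that, on any $n$ tasks with target $f$, with probability at least $\rho$ there is a set $I$ satisfying:*

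1. *$|I|\ge\rho n$;*
2. *$\mathrm{er}_{P_i}(h_i)<1/2$ for every $i\in I$;*
3. *some string of length at most $cn$ decodes to $(I,(h_i)_{i\in I})$.*

The requirement is deliberately weak. The decoder may know the target and need not be computable, so a lower bound for this test applies to Kolmogorov complexity and to every practical compressor. What matters is that $c$ does not grow with the complexity of $f$.

A function *splits* the ordered pair $(u,v)$ if it equals $1$ at $u$ and $0$ at $v$. Let $P_{uv}$ be uniform on $\{(u,1),(v,0)\}$. A hypothesis has error below $1/2$ on $P_{uv}$ exactly when it splits $(u,v)$. We put $S_{uv}=\{h\in\mathcal H:h(u)\ne h(v)\}$.

### 2.2. Information Theory

By data processing, any distributions $A,Q$ and any event $E$ satisfy

$$A(E)\lg\frac1{Q(E)}\le \mathrm{KL}(A\|Q)+1.\tag{1}$$

**Lemma 1.** *Suppose that $\mathrm{KL}(A\|Q)\le R$, and let $\mu$ be the restriction of $A$ to a set of probability at least $3/4$. Then $|\mu\wedge Q|\ge2^{-2R-4}$.*

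*Proof.* The set $E=\{h:A(h)>2^{2R+2}Q(h)\}$ has $Q(E)\le2^{-2R-2}$, so (1) gives $A(E)\le1/2$. Outside $E$, the mass of $\mu$ is at least $1/4$ and $Q\ge2^{-2R-2}\mu$. □

Section 3.3 uses two standard results.

**Theorem 1 (Redundancy and capacity; see Haussler, 1997).** *For any family $\{A_P\}$ of distributions on a finite set,*

$$\min_Q\sup_P\mathrm{KL}(A_P\|Q)=\sup I(P;h).$$

*The supremum on the right is over finitely supported distributions of $P$, with $h\sim A_P$.*

**Theorem 2 (Xu & Raginsky, 2017).** *Let $g,h$ be jointly distributed. Suppose that, for each fixed $h'$, the variable $\phi(g,h')$ has mean zero and is $\sigma$-subgaussian. Then $\mathbb E\,\phi(g,h)\le\sqrt{2\sigma^2I(g;h)}$.*

### 2.3. Dimensions and Equality Tests

The *dual VC dimension* of $\mathcal H$ is the VC dimension of the functions $h\mapsto h(x)$, for $x\in X$. It is finite whenever the VC dimension is finite (Assouad, 1983). If it is at most $d$, then by Sauer's lemma any $t$ hypotheses realize at most $(t+1)^d$ patterns on the points of $X$.

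**Theorem 3 (Haussler, 1995).** *Let $\mathcal H$ have dual VC dimension at most $d$, where $d\ge1$. For every semimeasure $Q$ on $\mathcal H$ and $0<\beta\le1$, there is a partition of $X$ into at most $(60/\beta)^d$ cells such that $Q(S_{uv})\le\beta$ whenever $u,v$ share a cell.*

This is the packing bound $e(d+1)(2e/\epsilon)^d$, applied to the dual class at $\epsilon=\beta/2$.

We use the representation dimension in the form

$$\mathrm{Rep}_\varepsilon(\mathcal F)=\inf_Q\ \sup_{P\text{ realizable}}\ \lg\frac1{Q\{h:\mathrm{er}_P(h)\le\varepsilon\}},$$

where $Q$ ranges over distributions on all functions. Beimel et al. (2019) use a random set of hypotheses instead. Drawing repeatedly from $Q$, or uniformly from their set, shows that the definitions agree up to constants. They prove that $\mathrm{Rep}_\varepsilon=O_\varepsilon(\mathrm{Rep}_{1/4}+1)$.

**Definition 2 (Equality class).** *$\mathcal F$ is an* equality class with $k$ keys *if there are a function $\Phi:\{0,1\}^k\to\{0,1\}$ and strings $a_j(f),a'_j(x)$ such that, for all $f\in\mathcal F$ and $x\in X$,*

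$$f(x)=\Phi\big([a_1(f)=a'_1(x)],\dots,[a_k(f)=a'_k(x)]\big).$$

These are the classes with constant-cost deterministic communication protocols using an Equality oracle (Hambardzumyan et al., 2023; Harms et al., 2022).

## 3. Joint Description Length Bounds

### 3.1. Equality Tests Suffice

For an equality class, let $\mathcal H_\Phi$ consist of the functions given by Definition 2 when $(a_1,\dots,a_k)$ is an arbitrary tuple. We also allow an entry $\bot$, which equals no string. An *erasure* of $f$ is obtained by replacing some of its keys with $\bot$. Write $\mathrm{opt}_P=\inf_{f\in\mathcal F}\mathrm{er}_P(f)$.

**Lemma 2.** *The space $\mathcal H_\Phi$ has finite VC dimension. For all $\varepsilon,\delta>0$ there are an $m$ and a deterministic rule that turns $m$ examples into a shortlist of at most $(m+1)^k$ members of $\mathcal H_\Phi$. On any task $P$, with probability at least $1-\delta$:*

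1. *every member of the shortlist has error at most $\mathrm{opt}_P+\varepsilon$;*
2. *the shortlist contains an erasure of every $f\in\mathcal F$ with error at most $\mathrm{opt}_P+\varepsilon/4$.*

*Proof.* Call a tuple *visible* if each $a_j$ is either $\bot$ or $a'_j(x)$ for a sampled $x$. There are at most $(m+1)^k$ visible tuples. Erasing the unseen entries makes any tuple visible without changing its labels on the sample. Hence $\mathcal H_\Phi$ has a polynomial growth function and finite VC dimension.

By uniform convergence, we can choose $m$ so that, with probability $1-\delta$, all empirical errors in $\mathcal H_\Phi$ are within $\varepsilon/8$ of the true errors. Let $\hat e$ be the least empirical error in $\mathcal F$, so that $|\hat e-\mathrm{opt}_P|\le\varepsilon/8$. List the visible tuples with empirical error at most $\hat e+\varepsilon/2$. Each has true error at most $\mathrm{opt}_P+3\varepsilon/4$. A concept as in the second claim has empirical error at most $\mathrm{opt}_P+3\varepsilon/8\le\hat e+\varepsilon/2$, and so does its visible erasure. □

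Now take any $n$ tasks, possibly noisy, and apply the lemma to each with confidence parameter $\delta/n$. Describe concepts and hypotheses by their keys. With probability $1-\delta$, for *every* tuple $\vec f$ of $\varepsilon/4$-optimal concepts we can select one $h_i$ from each shortlist so that

$$K(\vec h)\le K(\vec f)+kn+O(1),\tag{2}$$

since $k$ bits per task specify the erasures. Thus compression is a necessary condition for relatedness in an equality class: if no selection compresses, then no near-optimal tuple has a short joint description.

### 3.2. Equality Tests Are Necessary

The converse has three steps. We show that compression forces the learner's output distributions to overlap, that overlaps can be replaced by exact coincidences between short lists, and that such lists yield equality tests.

Two ideas in the second step are borrowed. Ramsey's theorem was used to homogenize a learner's output distributions by Alon et al. (2019b), and connected components give the common part of Gács and Körner (1973). The theorem also has an analogue in the description of one-based theories by Hrushovski and Pillay (1987), although we use no model theory.

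**Lemma 3.** *Suppose that a learner passes the compression test. Then there are $s\ge2$, $\eta>0$ and semimeasures $\mu_{uv}$, supported on hypotheses that split $(u,v)$, with the following property.*

*(∗) In every sequence of $s$ pairs split by one $f\in\mathcal F$, repetitions allowed, two terms have semimeasures with overlap greater than $\eta$.*

*If the coins are private, each $\mu_{uv}$ can be supported on at most $s$ hypotheses.*

*Proof.* Choose $s$ so that $2^{c+2}s^{-\rho/3}\le\rho/4$, and put $\eta=\rho^2/(12s)$. Let $\mu_{uv}$ be the restriction of $A_{P_{uv}}$ to the hypotheses that split $(u,v)$. If the coins are private, also discard the hypotheses of probability less than $1/s$.

Suppose that (∗) fails for some $f$ and some $s$ pairs, with semimeasures $\mu_1,\dots,\mu_s$. Take the $n$ and the decoder provided for $f$. Draw $J_1,\dots,J_n$ independently and uniformly from $\{1,\dots,s\}$, and let task $i$ be the two-point task of pair $J_i$. For each $h$, fix an index $j(h)$ maximizing $\mu_j(h)$.

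Almost surely, each task whose hypothesis has error below $1/2$ is of one of three kinds:

- *Identified:* $j(h_i)=J_i$.
- *Misidentified:* $\mu_{J_i}(h_i)>0$ and $j(h_i)\ne J_i$.
- *Rare:* the coins are private and $A_{P_i}(h_i)<1/s$.

When the test succeeds, its set $I$ contains at least $\rho n/3$ tasks of one kind. We bound the probability of each case.

Fix the public coins, if there are any. The strings of length at most $cn$ decode to fewer than $2^{cn+1}$ candidates $(I,(g_i))$, and these do not depend on $J_1,\dots,J_n$. The probability that some candidate has $j(g_i)=J_i$ in at least $\rho n/3$ places is at most

$$2^{cn+1}\,2^n\,s^{-\rho n/3}\le\big(2^{c+2}s^{-\rho/3}\big)^n\le\rho/4.$$

With private coins, the candidates are fixed and the outputs are independent given the $J_i$. The same expression therefore bounds the probability that some candidate agrees with the outputs of at least $\rho n/3$ rare tasks.

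Finally, given $J_i=j$, task $i$ is misidentified with probability at most $\sum_{j'\ne j}|\mu_j\wedge\mu_{j'}|\le s\eta$. By Markov's inequality, at least $\rho n/3$ tasks are misidentified with probability at most $3s\eta/\rho=\rho/4$.

The test thus succeeds with probability at most $3\rho/4$, a contradiction. □

**Lemma 4.** *Let $\mu,Q_1,\dots,Q_t$ be semimeasures with $|Q_i\wedge\mu|\ge\alpha>0$ for every $i$, and let $t\ge2/\alpha$. Then $|Q_i\wedge Q_j\wedge\mu|\ge\alpha^2/2$ for some $i\ne j$.*

*Proof.* On the support of $\mu$, let $\phi_i=(Q_i\wedge\mu)/\mu\in[0,1]$. Put $Z=\sum_i\int\phi_i\,d\mu\ge t\alpha\ge2$. By the Cauchy–Schwarz inequality,

$$\sum_{i\ne j}\int\phi_i\phi_j\,d\mu\ge Z^2-Z\ge t^2\alpha^2/2.$$

Some term is at least $\alpha^2/2$, and $\min(\phi_i,\phi_j)\ge\phi_i\phi_j$. □

**Definition 3 (List system).** *A* list system of size $\ell$ *assigns sets $L(f)$ and $\Lambda(u,v)$, each of at most $\ell$ Boolean functions, to the concepts and the ordered pairs. Every member of $\Lambda(u,v)$ must split $(u,v)$, and $L(f)$ must meet $\Lambda(u,v)$ whenever $f$ splits $(u,v)$.*

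With public coins, overlapping distributions need not have any likely hypothesis in common. We therefore build the lists from new functions, which the learner may never output.

**Lemma 5.** *Let $\alpha>0$ and $\beta=\alpha^2/12$. Let $Q_f$ and $\mu_{uv}$ be semimeasures, with $\mu_{uv}$ supported on hypotheses that split $(u,v)$. Suppose that for every $f\in\mathcal F$:*

1. *$|Q_f\wedge\mu_{uv}|\ge\alpha$ whenever $f$ splits $(u,v)$;*
2. *$X$ has a partition $\Pi_f$ into at most $N$ cells, with $Q_f(S_{uv})\le\beta$ whenever $u,v$ share a cell.*

*Then $\mathcal F$ has a list system whose size depends only on $\alpha$ and $N$.*

*Proof.* Let $L(f)$ be the set of functions that are constant on every cell of $\Pi_f$. It has at most $2^N$ members, and it contains $f$ because $\beta<\alpha$.

We claim that there is a $T=T(\alpha,N)$ such that, among any $T$ concepts splitting a pair $(u,v)$, two have lists sharing a function that splits $(u,v)$.

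Number the concepts, and write $Q_i,\Pi_i$ for their semimeasures and partitions. Choose points $r^i_1,\dots,r^i_N$ representing all cells of $\Pi_i$. Color each pair of indices $i<j$ with the table

$$\Big(\big\lfloor (Q_i\wedge Q_j)(S_{r^i_ar^i_{a'}})/\beta\big\rfloor\Big)_{a,a'\le N}.$$

There are at most $(1+1/\beta)^{N^2}$ colors. Put $t=2N\lceil2/\alpha\rceil$. If $T$ is large enough, Ramsey's theorem gives $t+2$ concepts all of whose pairs have one color. Call them $f_1,\dots,f_{t+2}$, in order.

Let $w,w'$ be any points, with representatives $r,r'$ in $\Pi_i$. The symmetric difference of $S_{ww'}$ and $S_{rr'}$ lies in $S_{wr}\cup S_{w'r'}$, which has $Q_i$-mass at most $2\beta$. Since the colors agree, for all $j,j'>i$ we have

$$\big|(Q_i\wedge Q_j)(S_{ww'})-(Q_i\wedge Q_{j'})(S_{ww'})\big|<5\beta.\tag{3}$$

Join two points of $X$ if they share a cell of $\Pi_{t+1}$ or of $\Pi_{t+2}$. Let $p$ be the indicator of the connected component of $u$. Then $p\in L(f_{t+1})\cap L(f_{t+2})$, and it remains to show that $p(v)=0$.

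Otherwise, take a shortest path from $u$ to $v$. It uses each cell for at most one step, so it has at most $2N$ steps. Each of $f_1,\dots,f_t$ equals $1$ at the start and $0$ at the end, and hence splits some step. Some step $(w,w')$ is therefore split by at least $2/\alpha$ of them. Lemma 4, applied to $\mu_{ww'}$, gives $i<j\le t$ with

$$(Q_i\wedge Q_j)(S_{ww'})\ge\alpha^2/2=6\beta.$$

By (3), both $Q_{t+1}(S_{ww'})$ and $Q_{t+2}(S_{ww'})$ exceed $\beta$. So $w$ and $w'$ share a cell in neither partition. This contradiction proves the claim.

Now fix $(u,v)$. For each $f$ splitting it, let $L_{uv}(f)$ be the nonempty set of members of $L(f)$ that split it. Choose a maximal family of concepts for which these sets are pairwise disjoint, and let $\Lambda(u,v)$ be the union of their sets. By the claim, $|\Lambda(u,v)|\le T2^N$. By maximality, $\Lambda(u,v)$ meets every $L_{uv}(f)$. □

**Lemma 6.** *A class with a list system of size $\ell$ is an equality class, with a number of keys depending only on $\ell$.*

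*Proof.* For a finite set $W$ of functions, let $r_W(x)$ be the first point of $X$ at which every member of $W$ takes the same value as at $x$. Put $B_0(x)=\emptyset$ and

$$B_{j+1}(x)=B_j(x)\cup\bigcup_{W\subseteq B_j(x)}\Big(\Lambda(x,r_W(x))\cup\Lambda(r_W(x),x)\Big).$$

The size of $B_{\ell+1}(x)$ is bounded in terms of $\ell$.

Given $f$ and $x$, the sets $W_j=L(f)\cap B_j(x)$ increase and have at most $\ell$ members. Let $j\le\ell$ be the first index with $W_{j+1}=W_j$. Then

$$f(x)=f(r_{W_j}(x)).\tag{4}$$

Indeed, if these values differed, the list system would supply a member of $W_{j+1}=W_j$ that distinguishes the two points, contrary to the definition of $r_{W_j}(x)$.

Name the countably many listed functions by strings. Enumerate $L(f)$ and $B_{\ell+1}(x)$, padding them to fixed lengths with entries that never match. Consider the following bounded collection of bits:

1. Whether each entry of $L(f)$ equals each entry of $B_{\ell+1}(x)$.
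2. For each entry of $B_{\ell+1}(x)$, its value at $x$ and its membership in each $B_i(x)$.
3. For each set of positions in $L(f)$ and each assignment of values to them, the value of $f$ at the first point realizing that assignment, or $0$ if there is none.

The first two groups determine $j$, the positions of $W_j$ in $L(f)$, and the values of its members at $x$. The third group then gives the right side of (4). Every bit is an equality test, because a bit depending only on $f$ or only on $x$ can be compared with a constant. □

We can now prove the characterization.

**Theorem 4.** *For any countable class $\mathcal F$ on a countable domain, the following are equivalent.*

1. *$\mathcal F$ is an equality class.*
2. *Some learner with private coins, and any hypothesis space, passes the compression test.*
3. *Some learner with public coins, and a hypothesis space of finite VC dimension, passes the compression test.*

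*Proof.* Assume the first statement. Use Lemma 2 with $\varepsilon=\delta=1/4$ and output a uniformly random member of the shortlist. With probability at least $\rho=\frac34(m+1)^{-k}$, this is an erasure of the target with error at most $1/4$. A decoder that knows the target needs $k$ bits to recover it. Taking $n=1$ and $c=k$ gives both other statements.

Conversely, assume the second or the third, and apply Lemma 3. For each $f$, take a longest sequence of pairs split by $f$ whose semimeasures have pairwise overlaps at most $\eta$. By (∗), it has fewer than $s$ terms. Let $Q_f$ be the sum of their semimeasures divided by $s$.

Appending any pair $(u,v)$ split by $f$ must create an overlap greater than $\eta$. Hence $|Q_f\wedge\mu_{uv}|\ge\eta/s$, which is the first hypothesis of Lemma 5.

If $\mathcal H$ has finite VC dimension, Theorem 3 supplies the second hypothesis. If the coins are private, $Q_f$ is supported on at most $s^2$ functions, and we partition $X$ according to their values. Lemmas 5 and 6 complete the proof. □

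In particular, a class that meets the weak guarantee of Definition 1 also meets the strong guarantee (2). The same proof identifies the classes for which learning is replicable across input distributions.

**Corollary 1.** *$\mathcal F$ is an equality class if and only if there are $n$, $\rho>0$ and a learner, with public coins and a hypothesis space of finite VC dimension, having the following property. On any $n$ tasks with a common target in $\mathcal F$, with probability at least $\rho$ two tasks yield the same hypothesis, and it has error below $1/2$ on both.*

*Proof.* For an equality class, run the learner above on $2^k+1$ tasks. With constant probability every output is an accurate erasure of the target, and then two coincide.

Conversely, let $\mu_{uv}$ be the restriction of $A_{P_{uv}}$ to the hypotheses splitting $(u,v)$. Under any coupling, the probability that two such tasks yield the same accurate hypothesis is at most their overlap. Thus (∗) holds with $s=n$ and $\eta=\rho/n^2$, and the proof of Theorem 4 applies. □

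It also limits PAC-Bayes analyses, even those whose prior is chosen with knowledge of the target.

**Corollary 2.** *Let a learner have a hypothesis space of finite VC dimension and expected error at most $1/8$ on every realizable task. Suppose that, for a fixed $R$, each $f\in\mathcal F$ has a prior $Q_f$ with $\mathrm{KL}(A_P\|Q_f)\le R$ for all tasks with target $f$. Then $\mathcal F$ is an equality class.*

*Proof.* On a realizable $P_{uv}$, the output splits $(u,v)$ with probability at least $3/4$. Lemma 1 and Theorem 3 give the hypotheses of Lemma 5, and Lemma 6 applies. □

### 3.3. Quantitative Bounds

In this section $X$ is finite and the coins are public. Call a learner *accurate* if its expected error is at most $1/32$ on every realizable task. It has *rate* $R$ on a family $\mathcal P$ of tasks if, for some $n$, there is a prefix code for $(h_1,\dots,h_n)$ with expected length at most $Rn$ for all $P_1,\dots,P_n\in\mathcal P$. The code may depend on $\mathcal P$ and on the coins.

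For any function $g$, let $\mathcal P_g$ be the family of realizable tasks on which $g$ has zero error.

**Lemma 7.** *If a learner has rate $R$ on $\mathcal P$, then some distribution $Q$ satisfies $\mathrm{KL}(A_P\|Q)\le R$ for every $P\in\mathcal P$.*

*Proof.* Draw the tasks independently from any finitely supported distribution on $\mathcal P$, and let $\omega$ denote the coins. Independence gives

$$nI(P_1;h_1)\le I(\vec P;\vec h)\le I(\vec P;\vec h\mid\omega)\le H(\vec h\mid\omega)\le Rn.$$

Now apply Theorem 1. □

We first treat the second example of the introduction.

**Theorem 5.** *Suppose that $|X|,|\mathcal F|\le2^b$, where $b\ge1$, and that any two distinct concepts share at most one positive point. Let the number of pairs with $f(x)=1$ be $\Delta(|X|+|\mathcal F|)$, where $\Delta\ge1$. Let an accurate learner have a hypothesis space of dual VC dimension at most $d$, where $d\ge1$. If it has rate $R$ on $\mathcal P_f$ for every $f\in\mathcal F$, then*

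$$2R\ge\frac{\lg^2\Delta}{9db}-\lg b-9.$$

*Proof.* Let $\mu_{uv}$ be the restriction of $A_{P_{uv}}$ to the hypotheses splitting $(u,v)$. Lemmas 7 and 1 give distributions $Q_f$ with $|Q_f\wedge\mu_{uv}|\ge\alpha=2^{-2R-4}$ whenever $f$ splits $(u,v)$.

We fix the randomness in the manner of Newman (1991). Put $w=10b/\alpha$, draw an independent uniform $U_h\in(0,1]$ for each $h$, and set

$$L(f)=\{h:U_h\le wQ_f(h)\},\qquad\Lambda(u,v)=\{h:U_h\le w\mu_{uv}(h)\}.$$

A required intersection is empty with probability at most $e^{-w\alpha}=e^{-10b}$. By the Chernoff bound, a list has more than $2w$ members with probability at most $e^{-w/3}\le e^{-10b}$. There are at most $3\cdot2^{3b}$ such events, so we obtain a list system of size $\ell=2w$ inside $\mathcal H$. Put $\lambda=\lg(\ell+1)\le2R+\lg b+9$.

Fix $a>0$. For $W\subseteq\mathcal H$, let $\mathcal F_W=\{f:W\subseteq L(f)\}$. Call a hypothesis *popular for $W$* if it belongs to more than a $2^{-a}$ fraction of the lists of $\mathcal F_W$. There are at most $\ell2^a$ of these. Let $q_W(x)$ be the first point that agrees with $x$ on all of them. By Sauer's lemma, $q_W$ takes at most $2^{d(a+\lambda)}$ values.

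Given $f(x)=1$, start with $W=\emptyset$. While $f(q_W(x))=0$, add to $W$ a member of $L(f)\cap\Lambda(x,q_W(x))$. This member distinguishes the two points, so it is not popular. Each step therefore shrinks $\mathcal F_W$ by a factor of at least $2^a$ while retaining $f$. The process stops within $b/a$ steps. For a fixed $f$, and likewise for a fixed $x$, there are at most $(\ell+1)^{b/a}$ possible final sets $W$.

At the end there are two cases. If $q_W(x)=x$, then $x$ is one of the values of $q_W$. Otherwise $f$ is the unique concept positive at both $x$ and $q_W(x)$. Counting the first case by $f$ and the second by $x$ gives

$$\lg\Delta\le b\lambda/a+d(a+\lambda).$$

With $a=\sqrt{b\lambda/d}$, the right side is $2\sqrt{db\lambda}+d\lambda$. If $d\lambda\le b$, this is at most $3\sqrt{db\lambda}$. If $d\lambda>b$, then $\lg\Delta\le b\le\sqrt{db\lambda}$. In both cases $\lambda\ge\lg^2\Delta/(9db)$. □

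For example, take the lines $y=ax+c$ with $1\le a\le N$ and $1\le c\le N^2$, on the $N\times2N^2$ integer grid. Then $b=3\lg N+1$ and $\Delta=N/3$. For fixed $d$, tasks with one common target cost $\Omega(b)$ bits each. Unrelated tasks cost at most $\lceil b\rceil$ bits each, since a learner can simply name a line.

One might hope to escape these bounds by allowing arbitrary hypotheses together with public coins. A joint learner should then have the same freedom. It can describe any number of tasks from $\mathcal P_g$ with $|X|$ bits in total, so its cost per task tends to zero.

Let $R_{\rm same}$ be the infimum of the $R$ for which some accurate learner has rate $R$ on every $\mathcal P_g$, with $g$ ranging over all functions. Let $R_{\rm all}$ be the corresponding infimum for the family of all realizable tasks.

**Theorem 6.** *For every class on a finite domain, the three quantities*

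$$R_{\rm same}+1,\qquad R_{\rm all}+1,\qquad\mathrm{Rep}_{1/4}(\mathcal F)+1$$

*are within absolute constant factors of one another.*

*Proof.* Clearly $R_{\rm same}\le R_{\rm all}$. To bound $R_{\rm all}$, put $t=\mathrm{Rep}_{1/128}(\mathcal F)+1$, and choose a distribution that attains error at most $1/128$ with probability at least $2^{-t}$ on every realizable task. Use the public coins to draw $\lceil5\cdot2^t\rceil$ hypotheses from it. Except with probability $e^{-5}<1/128$, one has error at most $1/128$. For large $m$, returning the empirically best one is accurate, and its index takes at most $t+4$ bits. Hence $R_{\rm all}=O(\mathrm{Rep}_{1/4}+1)$.

Now let an accurate learner have rate $R\ge1$ on every $\mathcal P_g$, with priors $Q_g$ from Lemma 7. Let $Q$ be the average of $Q_g$ over all functions $g$. We show that $Q$ represents every realizable task.

Fix such a task $P$, with target $f$ and input distribution $D$. Put $\tau=1/(512R)$. Let $B$ contain all points with $D(x)>\tau$, together with one point of positive probability, so that $|B|\le512R+1$. Draw $g$ uniformly among the functions that agree with $f$ on $B$. Let $G=\{x:g(x)=f(x)\}$, let $P^g$ be $P$ conditioned on $G$, and draw $h\sim A_{P^g}$.

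The task $P^g$ belongs to both $\mathcal P_f$ and $\mathcal P_g$. Membership in $\mathcal P_f$ gives

$$I(g;h)\le\mathbb E\,\mathrm{KL}(A_{P^g}\|Q_f)\le R.$$

For a fixed hypothesis with error set $E$, the variable $D(E\cap G)$ has mean at least $D(E)/2$. By Hoeffding's lemma it is subgaussian with $\sigma^2\le\frac14\sum_{x\notin B}D(x)^2\le\tau/4$. It is also at most the error of that hypothesis on $P^g$. Theorem 2 therefore gives

$$\tfrac12\,\mathbb E\,\mathrm{er}_P(h)\le\tfrac1{32}+\sqrt{\tau R/2}=\tfrac1{16}.$$

So $h$ has error at most $1/4$ on $P$ with probability at least $1/2$.

The law of $g$ has divergence $|B|$ from the uniform law. Membership in $\mathcal P_g$, the chain rule and data processing now show that the law of $h$ has divergence at most $|B|+R$ from $Q$. By (1),

$$\lg\frac1{Q\{h:\mathrm{er}_P(h)\le1/4\}}\le2(|B|+R+1)\le1026R+4.$$

Since $Q$ does not depend on $P$, this bounds $\mathrm{Rep}_{1/4}(\mathcal F)$. □

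## 4. Discussion

We have determined when compression of independently obtained hypotheses can be made a necessary condition for relatedness, at a constant cost per task. For equality classes it can, whatever the relation between the tasks. For all other classes, the learners covered by Theorem 4 can miss even identical targets.

The condition is strictly stronger than the usual notions of stability. Vertex neighborhoods in hypercubes have constant-cost randomized protocols, and hence bounded representation dimension (Feldman & Xiao, 2015) and bounded Littlestone dimension. They do not form an equality class (Hambardzumyan et al., 2023; Harms et al., 2022). The same example shows that Theorem 4 cannot allow public coins and arbitrary hypothesis spaces simultaneously.

Our lower bounds concern this way of measuring relatedness. The hard tasks still have a common perfect hypothesis; the trouble is that each separate learner records something about its own inputs. This suggests a remedy. Suppose that the decoder may read $t$ fresh unlabeled inputs from each task, as in learning with public data (Alon et al., 2019a). For any class of finite VC dimension, a learner can reach error $\delta/t$, label those inputs, and return the first concept consistent with the labels. For large $t$, its output is with high probability both accurate and a function of the target and those inputs alone.

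Several questions remain. The number of keys obtained in Theorem 4 is enormous, and our hard tasks have very different input distributions. We have made no claims about running time. We also have no structural characterization when the coins are public and the hypotheses arbitrary, but the common target must lie in $\mathcal F$. Finally, one would like to know exactly when $b$-bit targets admit a cost of $o(b)$ bits per task. Theorem 5 gives one obstruction, and we do not know a complete list.
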